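# The log log price of linearity in sup-norm estimation over symmetric convex classes and its applications to high-dimensional U-statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of $N$ linear functionals of a Gaussian mean under the supremum norm, when the mean lies in a closed symmetric convex set and the noise covariance is arbitrary. We prove that linear estimators are minimax up to a factor of order $\log\log N$, and that this order is attained. The classical coordinatewise argument gives $\sqrt{\log N}$. For compact convex sets without symmetry and nonsingular noise, we determine the minimax risk up to powers of $\log\log N$. We then treat U-statistics of order two with unknown distribution, in dimensions that may be exponential in a power of the sample size $n$. Suppose that the kernel has an envelope with four moments and that the symmetric class contains a small cube, whose side may be $o(n^{-1/2})$. Then an estimator tuned by the wild bootstrap attains the local minimax risk at every distribution whose parameter lies in the inner half of the class, up to the factor $\log\log N$ and an explicit remainder. No structure is imposed on the dependence. Applications are given to approximately sparse matrices and, in the Gaussian model, to arbitrary norm losses.

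## 1. Introduction

Consider independent observations $X_1,\dots,X_n$ with law $F$, a symmetric kernel $h$ with values in $\mathbb R^d$, and
$$U=\binom n2^{-1}\sum_{i<k}h(X_i,X_k),\qquad \theta_F=\mathbb EU .$$
Symmetric $p\times p$ matrices, such as the sample covariance and Kendall's tau matrices, correspond to $d=p(p+1)/2$. Chen [6, 7] showed that $\sqrt n|U-\theta_F|_\infty$ can be approximated by a Gaussian maximum and by a wild bootstrap when $d\gg n$, whatever the dependence among the entries. His purpose was to estimate $\theta_F$ under structural restrictions.

**Example 1.1.** If $\theta_F$ is a sparse covariance matrix, one can threshold $U$ at a bootstrap quantile. The error bounds in [6] then reflect the dependence in $F$, which a Bonferroni threshold ignores. They come with no lower bound for the given $F$.

**Example 1.2.** Many restrictions say that $\theta_F-\theta_0$ lies in a symmetric convex set, for a known $\theta_0$. Instances are decay away from the diagonal, approximate Toeplitz structure, smoothness in the index, and $\ell^1$ or nuclear norm bounds.

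Approximation theory has advanced greatly since [6]; see [9] for sums and [17] for U-statistics. Optimal widths of simultaneous intervals for means are studied in [27]. We ask a complementary question: *for a given restriction and a given dependence structure, how accurately can the parameter be estimated, and does a bootstrap-tuned procedure achieve that accuracy?*

Our first contribution concerns the Gaussian model. For one linear functional over a convex class, affine estimators are minimax up to an absolute constant [16, 10]. For $N$ functionals, a union bound loses $\sqrt{\log N}$. Section 2 shows that over symmetric convex classes the worst-case loss has the exact order $\log\log N$. Without symmetry, affine estimators can be much worse. For compact convex classes and nonsingular noise, we still determine the minimax risk up to powers of $\log\log N$.

Our second contribution, in Section 3, removes Gaussianity and knowledge of the covariance. We choose a linear estimator by minimizing a convex bootstrap criterion. Up to the same factor and a remainder, it competes with every estimator that is told $F$ to within a shrinking neighborhood. This requires a moment condition, a growth condition on the dimension, a symmetric class containing a small cube, and a parameter in the inner half of that class. Section 4 gives applications.

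The main tool is a lower bound, Theorem 5.1. A subgaussian prior need not be hard to estimate, because some of its coordinates can encode others. We therefore replace the parameter by its posterior mean and repeat the experiment. Each repetition halves the mean squared signal, and moves the parameter by at most a constant times the minimax risk. After $O(\log\log N)$ repetitions a two-point bound finishes the argument.

**Notation.** We write $|\cdot|_1$, $|\cdot|$ and $|\cdot|_\infty$ for the entrywise $\ell^1$, $\ell^2$ and $\ell^\infty$ norms. The letters $c,C$ denote positive absolute constants. Relative entropy is $\mathrm{KL}$ and mutual information is $I$. For a covariance matrix $\Gamma$, put $|x|_\Gamma^2=\sup_v(2v^\top x-v^\top\Gamma v)$. A random vector $\xi$ is *$\Gamma$-subgaussian* if
$$\mathbb E\exp\{v^\top(\xi-\mathbb E\xi)\}\le \exp(v^\top\Gamma v/2)\quad\text{for all }v.$$
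A set is *symmetric* if $K=-K$, and $b_K(v)=\sup_{x\in K}v^\top x$. All classes are nonempty. Throughout, $T$ is an $N\times d$ matrix with rows $t_j$, and
$$D=\min\{d,\,2\log(2N)\},\qquad \lambda=16+4\log_2D .$$

## 2. The Gaussian model

We observe
$$Y=x+Z,\qquad Z\sim N(0,\Gamma),\qquad x\in K\subset\mathbb R^d,$$
where $\Gamma$ is known and may be singular. The minimax risk is
$$R=\inf_f\sup_{x\in K}\mathbb E|f(Y)-Tx|_\infty .$$
Let $R_{\rm lin}$ be the same infimum over affine $f$.

Suppose that $K$ is symmetric. For an $N\times d$ matrix $A$ with rows $a_j$, define
$$M_A(z)=\max_{j\le N}\big\{|a_j^\top z|+b_K(t_j-a_j)\big\},\qquad \omega(K,\Gamma)=\inf_A\mathbb EM_A(Z).\tag{2.1}$$
The two terms are the noise and the worst-case bias of $a_j^\top Y$, so $|AY-Tx|_\infty\le M_A(Z)$. The minimization in (2.1) is a convex program.

**Theorem 2.1 (Near-optimality of linear estimators).** *For every $\Gamma$, every $T$ and every closed symmetric convex $K$, the value $\omega=\omega(K,\Gamma)$ satisfies*
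$$\omega/\lambda\le R\le R_{\rm lin}\le\omega\le2R_{\rm lin}.$$

The next theorem shows that $\lambda$ cannot be replaced by anything of smaller order.

**Theorem 2.2 (Sharpness).** *For all $d$ and $N$ there exist $\Gamma$, $T$ and a compact symmetric convex $K$ such that $R_{\rm lin}\ge c\lambda R>0$. When $N=d$, one can take $T=\mathrm{Id}_d$.*

**Remark 1 (Earlier work).** The case $N=1$ is due to Ibragimov and Khas'minskii [16] and Donoho [10], with much better constants. For Hölder classes in white noise, linear estimators are asymptotically exactly minimax in sup-norm [19, 11]. The closest general work is that of Juditsky and Nemirovski [18]. Their polyhedral estimates combine linear estimates of many functionals through a union bound, and they prove near-optimality when the class and the dual ball of the loss have special structure, such as being spectratopes. For general $K$, $\Gamma$ and $T$, the best previous factor known to us is $\sqrt{\log N}$. Local entropy determines the minimax rate over convex classes when the loss is the Euclidean norm in which the noise is white [4, 22]. That description does not cover other losses.

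**Remark 2 (Bonferroni tuning).** It matters that the expectation in (2.1) uses the joint law of the noise. Suppose that each row is instead chosen to minimize $z(a^\top\Gamma a)^{1/2}+b_K(t_j-a)$, with $z=\sqrt{2\log(2N)}$. Take $T=\mathrm{Id}_d$, $\Gamma=\mathbf 1\mathbf 1^\top$ and $K=[-z/2,z/2]^d$. Every minimizer has $a^\top\mathbf 1=0$, so its error at $x=z\mathbf 1/2$ equals $z/2$. The estimator $Y$ has risk less than one.

**Remark 3 (Symmetry is needed).** Let $N\ge3$, $\rho=\sqrt{\log N}$ and
$$K=\Big\{(x,y)\in\mathbb R^{2N}:|x_j|\le y_j\text{ for all }j,\ \textstyle\sum_jy_j\le\rho\Big\}.$$
We estimate $x$, which is observed in standard noise, while $y$ is observed exactly. Keep the observation of $x_j$ when $y_j\ge1$, and report zero otherwise. This has risk at most $1+\sqrt{2\log(2\rho)}$.

Now consider an affine estimator with risk at most $\rho/4$. Comparing the points $(\pm\rho e_k,\rho e_k)$ shows that its coefficients on the noisy coordinates satisfy $|a_{jk}-\mathbf 1\{j=k\}|\le1/4$. Sudakov's inequality then makes its risk at least $c\rho$. Hence $R_{\rm lin}\ge c\sqrt{\log N}$.

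The minimax risk can nevertheless be described without symmetry. Put
$$\Omega=\sup\big\{\mathbb E|T(\xi-\mathbb E\xi)|_\infty:\ \xi\text{ is }\Gamma\text{-subgaussian with values in }K\big\}.$$

**Theorem 2.3 (General convex classes).** *If $K$ is compact and convex and $\Gamma$ is nonsingular, then*
$$\Omega/\lambda\le R\le C\lambda^{3/2}\,\Omega .$$

The upper bound is proved by duality and gives no explicit estimator. We do not claim that the exponent $3/2$ is sharp.

## 3. Wild bootstrap

We return to U-statistics. Let $\psi(x)=2\{\mathbb Eh(x,X_1)-\theta_F\}$ and $\Gamma_F=\mathrm{Cov}\,\psi(X_1)$. The restriction is $\sqrt n(\theta_F-\theta_0)\in K$, where $\theta_0$ and $K$ are known and may depend on $n$.

As in [6], we have an independent training sample $X_1',\dots,X_n'$, so there are $2n$ observations in all. Let $U'$ be its U-statistic, and let $g_1,\dots,g_n$ be independent standard normal multipliers. Following [7], set
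$$\hat\psi_i=\frac2{n-1}\sum_{k\ne i}h(X_i',X_k')-2U',\qquad Z^*=\frac1{\sqrt n}\sum_{i=1}^n g_i\hat\psi_i .$$
Write $\mathbb E^*$ for expectation over the multipliers. Choose a measurable minimizer $\hat A$ of $\mathbb E^*M_A(Z^*)$, and estimate $T\theta_F$ by
$$\hat\eta=T\theta_0+\hat A(U-\theta_0).$$
Let $\hat q$ be the conditional $(1-\alpha)$-quantile of $M_{\hat A}(Z^*)$. With $\ell=\log(3dN)$, we assume the following.

- **(A.1) Kernel moment:** $\mathbb E|h(X_1,X_2)|_\infty^4\le B^4$.
- **(A.2) Class and loss:** $K$ is compact, symmetric and convex, and contains $[-\delta,\delta]^d$ for some $0<\delta\le B$. Also $|t_j|_1\le1$ for all $j$.
- **(A.3) Scaling:** $\Delta_n:=B^2\delta^{-1}(\ell^{10}/n)^{1/6}\le c_0\delta$, for a sufficiently small absolute constant $c_0$.

Define the neighborhood and the local minimax risk
$$\mathcal N(F)=\big\{F':dF'/dF\le2,\ \chi^2(F'\|F)\le n^{-2/3},\ \sqrt n(\theta_{F'}-\theta_0)\in K\big\},$$
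$$R_n(F)=\inf_{\tilde\eta}\sup_{F'\in\mathcal N(F)}\mathbb E_{F'}\sqrt n\,|\tilde\eta-T\theta_{F'}|_\infty .$$
The infimum runs over all estimators based on the $2n$ observations, including those that use knowledge of $F$.

**Theorem 3.1 (Local near-optimality of the bootstrap).** *Assume (A.1)–(A.3), and write $\omega_F=\omega(K,\Gamma_F)$.*

*(i) If $\sqrt n(\theta_F-\theta_0)\in K$, then*
$$\mathbb E\sqrt n\,|\hat\eta-T\theta_F|_\infty\le\omega_F+C\Delta_n .$$
*Moreover, for $\alpha\in(0,1)$,*
$$\mathbb P\big(\sqrt n\,|\hat\eta-T\theta_F|_\infty\le\hat q+\delta\big)\ge1-\alpha-C\Delta_n/\delta,\qquad \mathbb E\hat q\le(\omega_F+C\Delta_n)/\alpha .$$

*(ii) If $\sqrt n(\theta_F-\theta_0)\in K/2$, then*
$$\frac{\omega_F-C\Delta_n}{4\lambda}\le R_n(F)\le\sup_{F'\in\mathcal N(F)}\mathbb E_{F'}\sqrt n\,|\hat\eta-T\theta_{F'}|_\infty\le\omega_F+C\Delta_n .$$

Part (i) gives a simultaneous version of the bias-aware intervals of [10, 1].

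**Remark 4 (Comments on the conditions).** The cube in (A.2) means that the restriction is imposed only up to entrywise errors $\delta/\sqrt n$. These may be of smaller order than the sampling error. The cube keeps the rows of $\hat A$ bounded in $\ell^1$, so an entrywise estimate of $\Gamma_F$ suffices.

Let $T=\mathrm{Id}_d$, and suppose that some diagonal entry of $\Gamma_F$ is at least $\delta^2$. The row of (2.1) corresponding to the largest variance gives $\omega_F\ge\sqrt{2/\pi}\,\delta$. The remainders are then negligible whenever $\Delta_n=o(\delta)$. For $\delta=n^{-1/24}$ and $B\ge1$, this holds if $B^{24}\ell^{20}=o(n)$. We have not optimized these exponents. One has $B=O(1)$ for Kendall's tau, and $B=O(\log p)$ for the covariance kernel with uniformly subgaussian coordinates.

## 4. Statistical applications

### 4.1. Approximately sparse matrices

Identify $\mathbb R^d$ with the symmetric $p\times p$ matrices, and take $T=\mathrm{Id}_d$. For $s,\tau>0$, consider the capped-$\ell^1$ class (compare [26])
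$$\Theta(s,\delta)=\Big\{\theta:\max_m\sum_k\min\{(\sqrt n|\theta_{mk}|-\delta)_+,\tau\}\le s\tau\Big\}.$$
For $0\le r<1$ and $s=\zeta(\sqrt n/\tau)^r$, it contains the class $\max_m\sum_k|\theta_{mk}|^r\le\zeta$ used in [3, 6]. It is not convex, but its risk is governed by the convex set
$$K=\Big\{x:|x|_\infty\le\tau+\delta,\ \max_m\sum_k(|x_{mk}|-\delta)_+\le s\tau\Big\}.$$
Let $\tilde\theta$ be $U$ soft-thresholded at $\tau/\sqrt n$. Compute $\hat A$ for this $K$, and put
$$\hat\theta=\tilde\theta+\hat A(U-\tilde\theta).$$

**Corollary 4.1.** *Assume (A.1)–(A.3) and $\tau^2\ge2\log(2dn)\max_j(\Gamma_F)_{jj}$.*

*(i) If $\theta_F\in\Theta(s,\delta)$, then $\mathbb E\sqrt n|\hat\theta-\theta_F|_\infty\le3\omega_F+C\Delta_n$.*

*(ii) Let $\theta_F\in\Theta(s/2,\delta/2)$. Over the laws $F'$ with $\theta_{F'}\in\Theta(s,\delta)$, $dF'/dF\le2$ and $\chi^2(F'\|F)\le n^{-2/3}$, every estimator has maximal risk at least $(\omega_F-C\Delta_n)/(8\lambda)$.*

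The lower bound is for the capped class, and we do not claim it for the smaller $\ell^r$ balls.

The correction by $\hat A$ can change the order of the error. Suppose that $\Gamma_F=(1-\varrho)\mathrm{Id}_d+\varrho\mathbf 1\mathbf 1^\top$. The rows $a_j=e_j-\mathbf 1/d$ give
$$\omega_F\le\sqrt{2(1-\varrho)\log(2d)}+\delta+2s\tau/p,$$
which can tend to zero. Hard thresholding leaves noise of unit variance in every entry that it keeps. This gain from equicorrelation is known in the Gaussian sequence model [20]. The estimator $\hat\theta$ obtains it without being given the form of $\Gamma_F$.

### 4.2. Arbitrary norms in the Gaussian model

Let $\|\cdot\|$ be any norm on $\mathbb R^d$, for instance the spectral norm. Let the rows of $T$ form a $1/2$-net of the dual unit ball, so that $\|x\|/2\le|Tx|_\infty\le\|x\|$. As in [18], let $\hat x_A$ minimize $|AY-Tx|_\infty$ over $x\in K$.

**Corollary 4.2.** *For every $\Gamma$, every closed symmetric convex $K$ and every norm,*
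$$\inf_A\sup_{x\in K}\mathbb E\|\hat x_A-x\|\le4\omega(K,\Gamma)\le(64+16\log_2d)\,\inf_{\hat x}\sup_{x\in K}\mathbb E\|\hat x-x\| .$$

Thus, over symmetric convex classes, controlling one supremum of linear statistics suffices for every norm, up to a logarithmic factor.

## 5. Proofs of the main results

We use signed indices $j\in\{\pm1,\dots,\pm N\}$, with $t_{-j}=-t_j$. We repeatedly use the Donsker–Varadhan formula
$$\log\int e^\phi\,d\mu=\sup_\nu\Big\{\int\phi\,d\nu-\mathrm{KL}(\nu\|\mu)\Big\}.$$

### 5.1. A lower bound by iterated posterior means

**Theorem 5.1.** *Let $K$ be closed and convex with $0\in K$. Let $(P_x)_{x\in K}$ be a measurable family of laws with $\mathrm{KL}(P_x\|P_0)\le|x|_\Gamma^2$. If $\xi$ is centered, $\Gamma$-subgaussian and $K$-valued, then every estimator $f$ satisfies*
$$\mathbb E|T\xi|_\infty\le\lambda\,\sup_{x\in K}\int|f-Tx|_\infty\,dP_x .$$

*Proof.* Denote the supremum by $\rho$, and assume that it is finite. For any random element $W$, apply the Donsker–Varadhan formula with linear $\phi$ to the conditional law of $\xi$. This gives the information bound of Russo and Zou [24] in the form
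$$\mathbb E\big|\mathbb E[\xi\mid W]\big|_\Gamma^2\le2I(\xi;W).\tag{5.1}$$

Let $W_0$ be the first signed index maximizing $t_j^\top\xi$. Recursively, put $m_k=\mathbb E[\xi\mid W_k]$, and draw $W_{k+1}$ from $P_{m_k/2}$ conditionally on $(\xi,W_0,\dots,W_k)$. Since $\xi$ and $W_{k+1}$ are independent given $W_k$,
$$m_{k+1}=\mathbb E[m_k\mid W_{k+1}].\tag{5.2}$$
Every $m_k$ lies in $K$ by convexity, so the recursion is well defined. Also
$$\mathbb E|T\xi|_\infty=\mathbb E\,t_{W_0}^\top m_0\le\mathbb E|Tm_0|_\infty .$$

*Step 1. The mean squared signal halves.* Put $E_k=\mathbb E|m_k|_\Gamma^2$. We have $E_0\le2\log(2N)$ by (5.1), and $E_0\le d$ because $\mathrm{Cov}\,\xi\preceq\Gamma$. By (5.1) and data processing,
$$E_{k+1}\le2I(W_k;W_{k+1})\le2\,\mathbb E\,\mathrm{KL}(P_{m_k/2}\|P_0)\le E_k/2 .$$
Hence $E_L\le1/2$ for $L=\lceil\log_2(2D)\rceil$.

*Step 2. Each repetition costs at most $4\rho$.* By the definition of $\rho$,
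$$\mathbb E|f(W_{k+1})-Tm_k/2|_\infty\le\rho .$$
By (5.2) and Jensen's inequality, the same bound holds with $m_{k+1}$ in place of $m_k$. Therefore $\mathbb E|T(m_k-m_{k+1})|_\infty\le4\rho$.

*Step 3. The last term.* Let $x\in K$ with $|x|_\Gamma^2\le1/2$. By Pinsker's inequality, $P_x$ and $P_0$ are within $1/2$ in total variation. Adding the two risks gives $2\rho\ge|Tx|_\infty/2$. Shrinking a general $x\in K$ toward zero, we obtain
$$|Tx|_\infty\le4\rho(1+\sqrt2|x|_\Gamma)\quad\text{whenever }|x|_\Gamma<\infty.$$
Thus $\mathbb E|Tm_L|_\infty\le8\rho$. Altogether, $\mathbb E|T\xi|_\infty\le(4L+8)\rho\le\lambda\rho$. ∎

### 5.2. Proof of results in Section 2

The next lemma describes $\omega$ through couplings of the noise with a random index, a device that goes back to Fernique [15].

**Lemma 5.2.** *Let $K$ be closed, symmetric and convex. Then*
$$\omega(K,\Gamma)=\max\big\{\mathbb E\,t_J^\top Z:\ \mathbb E[Z\mid J]\in K\big\},$$
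*where $J$ ranges over random signed indices coupled with $Z$.*

*Proof.* For vectors $a_j$ indexed by all signed $j$, let
$$\Phi(a)=\mathbb E\max_j\{a_j^\top Z+b_K(t_j-a_j)\}.$$
This function is convex and invariant under $(a_j)\mapsto(-a_{-j})$. We may therefore minimize over $a_{-j}=-a_j$, which gives $\inf\Phi=\omega$.

Next, $\Phi(a)$ is the maximum of
$$\sum_j\mathbb E\,p_j(Z)\{a_j^\top Z+b_K(t_j-a_j)\}$$
over measurable probability vectors $p(\cdot)$. These form a weakly compact convex subset of $L^2$. Restrict $a$ to the convex set on which all the biases are finite. The expression is affine and continuous in $p$, and convex and lower semicontinuous in $a$. Sion's minimax theorem [25] therefore exchanges the infimum and the maximum.

Draw $J$ from $p(Z)$. For indices of positive probability, put $\xi_j=\mathbb E[Z\mid J=j]$. The infimum of $a^\top\xi_j+b_K(t_j-a)$ over $a$ equals $t_j^\top\xi_j$ if $\xi_j\in K$, and $-\infty$ otherwise. ∎

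*Proof of Theorem 2.1.* Take an optimal $J$ in Lemma 5.2. The vector $\xi=\mathbb E[Z\mid J]$ is centered and $K$-valued, and it is $\Gamma$-subgaussian by Jensen's inequality. Theorem 5.1 with $P_x=N(x,\Gamma)$ gives $\omega\le\mathbb E|T\xi|_\infty\le\lambda R$.

The inequalities $R\le R_{\rm lin}\le\omega$ follow from (2.1). Finally, consider an affine estimator with linear part $A$. Its maximal risk is at least $\mathbb E|AZ|_\infty$, by symmetry of $Z$. It is also at least $\max_jb_K(t_j-a_j)$, by Jensen's inequality and symmetry of $K$. Hence $\omega\le2R_{\rm lin}$. ∎

*Proof of Theorem 2.2.* For each integer $L\ge1$ we construct a problem with $R_{\rm lin}\ge cL$ and $R\le C$. The functionals are sums along the paths of a tree. A signal deep in the tree will reveal the earlier part of its path to a chi-square test, and linear estimators cannot use this information.

*Step 1. Construction.* Put $q=400$ and $r_m=Lq^{2m}$. Take a rooted tree with levels $0,\dots,L$, in which each node at level $m-1$ has $2^{r_m}$ children. Level $m$ has at most $e^{r_m}$ nodes.

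For $1\le m\le L$, let $H_m$ be a Euclidean space of dimension $r_mq^{m-1}$. To each node $b$ at a level $k<m$ attach a subspace $H_m(b)$ of dimension $r_mq^{m-1-k}$, with orthogonal projection $\Pi_{m,b}$. The root receives $H_m$. The children of a node receive independent uniformly distributed subspaces of the parent's subspace.

Call $(m,i)$ *admissible* if $i\ge1$ and $2i<m\le L$, and put $\varepsilon_i=q^{-i/2}$. We claim that, with positive probability,
$$\|\Pi_{m,b}\Pi_{m,b'}\|_{\rm op}\le\varepsilon_i/2\tag{5.3}$$
for every admissible $(m,i)$ and all nodes $b,b'$ at level $m-i$ with different ancestors at level $m-2i$.

To see this, condition on the subspace of their last common ancestor. Its dimension is $\nu'\ge r_mq^{2i}$. Inside it, $H_m(b)$ and $H_m(b')$ are independent and uniform, of dimension $\nu=r_mq^{i-1}$. A coordinate of a uniform unit vector in $\mathbb R^{\nu'}$ exceeds $t$ with probability at most $e^{-\nu't^2/2}$. Using $1/4$-nets of the two unit spheres, we find that the norm in (5.3) is at most $8\sqrt{\nu/\nu'}\le\varepsilon_i/2$, except with probability $81^\nu e^{-8\nu}\le e^{-3r_m}$. The total failure probability is at most $\sum_mLe^{2r_{m-1}-3r_m}<1$. Fix subspaces satisfying (5.3).

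For $b$ at level $m-1$, choose an orthonormal basis of the $r_m$-dimensional space $H_m(b)$. Label the children $b'$ of $b$ by the unit vectors $v(b')$ whose coordinates in this basis are $\pm r_m^{-1/2}$. The model is
$$Y_m=x_m+Z_m,\qquad Z_m\sim N(0,\mathrm{Id}/r_m)\text{ independent},\qquad K=\{x:|x_m|\le1\text{ for all }m\},$$
with $x_m\in H_m$. There is one functional $\sum_m\langle x_m,v(b_m)\rangle$ for each path $(b_1,\dots,b_L)$ from the root to a leaf.

*Step 2. Linear estimators.* Choose a path $J$ recursively. Let $b_m$ be the child whose label has the signs of $Z_m$ in the basis of $H_m(b_{m-1})$. Then $\mathbb E[Z_m\mid J]=\sqrt{2/\pi}\,v(b_m)$, so $\mathbb E[Z\mid J]\in K$. Lemma 5.2 and Theorem 2.1 give $2R_{\rm lin}\ge\omega\ge\sqrt{2/\pi}\,L$.

*Step 3. Testing.* Adding and subtracting an independent copy of the noise produces independent observations $Y',Y''$, each with twice the noise covariance. For admissible $(m,i)$ and $b$ at level $m-i$, put
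$$Q_{m,b}=|\Pi_{m,b}Y'_m|^2-2\nu/r_m,\qquad \nu=r_mq^{i-1}.$$
Recall that $\mathbb P(|\chi^2_\nu-\nu|>2\sqrt{\nu t}+2t)\le2e^{-t}$ [21]. Take $t=2r_{m-i}$. With probability at least $1-4e^{-t}$,
$$\big|Q_{m,b}-|\Pi_{m,b}x_m|^2\big|\le4\sqrt{t/r_m}+4(\sqrt{\nu t}+t)/r_m\le20q^{-(i+1)/2}=\varepsilon_i .$$
All these bounds hold on an event $\mathcal G$ with $\mathbb P(\mathcal G^c)\le4L^2e^{-q^2L}$.

Whenever $Q_{m,b}\ge2\varepsilon_i$, *mark* the ancestor of $b$ at level $m-2i$, together with all of its ancestors. Mark the root as well.

Few nodes are marked on $\mathcal G$. Fix $(m,i)$, and take $k$ nodes that pass the test and have distinct ancestors at level $m-2i$. Let $u_1,\dots,u_k$ be the normalized projections of $x_m$ on their subspaces. By (5.3),
$$k\sqrt{\varepsilon_i}\le\langle x_m,u_1+\dots+u_k\rangle\le(k+k^2\varepsilon_i/2)^{1/2}.$$
So $k\le2/\varepsilon_i$, and at most $e^{CL}$ nodes are marked in total.

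*Step 4. Estimation.* For a path $(b_1,\dots,b_L)$, let $k_*$ be its last marked level. Estimate its functional by $\sum_{m\le k_*}\langle Y_m'',v(b_m)\rangle$.

Given $Y'$, the noise terms are centered Gaussian variables indexed by the marked nodes. Their variances are at most $\sum_m2/r_m\le1/L$. On $\mathcal G$, their expected maximum modulus is therefore at most $C$.

To bound the bias on $\mathcal G$, let $m\ge k_*+3$ and $i=\lfloor(m-k_*-1)/2\rfloor$. The node $b_{m-2i}$ is unmarked, so $Q_{m,b_{m-i}}<2\varepsilon_i$. Since $v(b_m)\in H_m(b_{m-i})$, we get $|\langle x_m,v(b_m)\rangle|\le\sqrt{3\varepsilon_i}$. The bias is thus at most $2+2\sum_{i\ge1}\sqrt{3\varepsilon_i}\le C$, for every path.

On $\mathcal G^c$ the conditional expected loss is at most $L+Cq^L$, which contributes at most $C$ to the risk. Averaging over the auxiliary noise does not increase the risk. Hence $R\le C$. Also $R>0$, by Theorem 2.1.

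*Step 5. Counting.* The example has dimension at most $Lq^{3L}$ and at most $\exp(Lq^{2L})$ functionals. For large $D$, take $L$ to be a small multiple of $\log D$, and pad with zero coordinates and repeated rows. For bounded $D$, any problem with $R>0$ will do.

To obtain $T=\mathrm{Id}_d$, apply the injective map $x\mapsto(Tx,x)$ to the parameter and the observation before padding. The added coordinates are bounded by one on $K$, so $R$ increases by at most one, while $R_{\rm lin}$ does not decrease. ∎

Theorem 2.3 needs two further lemmas. The first is in the spirit of Austin's decompositions of measures into concentrated pieces [2].

**Lemma 5.3.** *Let $W$ take $k$ values, let $V$ be a vector-valued function of $W$, and let $\sigma>0$. There is a randomized function $W'$ of $W$, with at most $k+1$ values, such that $V$ is $\sigma^2\mathrm{Id}$-subgaussian given $W'$ and*
$$2\sigma^2I(W;W')\le\mathbb E|V-\mathbb EV|^2 .$$

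*Proof.* Let $\mu$ be the law of $W$. For a law $\nu$ on the support of $\mu$, write $V(\nu)$ for the mean of $V$ and $H(\nu)$ for the entropy. Put $G(\nu)=|V(\nu)|^2+2\sigma^2H(\nu)$.

Choose a mixture $\mu=\sum_i\rho_i\nu_i$, with all $\rho_i>0$, that maximizes $\sum_i\rho_iG(\nu_i)$. By Carathéodory's theorem there is one with at most $k+1$ components. Let $W'$ be the component. The inequality $\sum_i\rho_iG(\nu_i)\ge G(\mu)$ gives the information bound.

An affine function supporting the concave envelope of $G$ at $\mu$ dominates $G$ and equals it at every $\nu_i$. Hence, for $\nu\ll\nu_i$, the value $G(\nu)$ lies below the tangent of $G$ at $\nu_i$. This says that
$$|V(\nu)-V(\nu_i)|^2\le2\sigma^2\mathrm{KL}(\nu\|\nu_i).$$
The Donsker–Varadhan formula now gives subgaussianity. ∎

The second lemma uses the observation process of stochastic localization [14, 13]. It is a variant of Duncan's formula [12] in which the side information may depend on future noise.

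Let $\xi$ be finitely supported, and let $Y_s=s\xi+G_s$ for $0\le s\le1$, where $G$ is an independent standard Brownian motion. Let $(\mathcal F_s)$ be the filtration of $Y$, and let $\xi'$ be a conditionally independent copy of $\xi$ given $\mathcal F_1$. Put $\Xi=(\xi,\xi')$ and
$$m_s=\mathbb E[\xi\mid\mathcal F_s]=\mathbb E[\xi'\mid\mathcal F_s].$$

**Lemma 5.4.** *For every finite-valued $W$ and every $s<1$,*
$$\int_s^1\mathbb E\big|\mathbb E[\Xi\mid W,\mathcal F_u]-\mathbb E[\Xi\mid\mathcal F_u]\big|^2du\le16\,I\big(W;(\Xi,Y)\mid\mathcal F_s\big).$$

*Proof.* Write $I$ for the information on the right. Let $\phi_u(w)$ be a bounded progressively measurable version of $\mathbb E[\xi\mid W=w,\mathcal F_u]-m_u$, and put $\mathcal E=\mathbb E\int_s^1|\phi_u(W)|^2du$. The innovation $\bar G_u=Y_u-\int_0^um_v\,dv$ is an $(\mathcal F_u)$-Brownian motion.

For each fixed $w$, the exponentials of
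$$\tfrac12\int_s^1\phi_u(w)^\top d\bar G_u-\tfrac18\int_s^1|\phi_u(w)|^2du,\qquad-\tfrac12\int_s^1\phi_u(w)^\top dG_u-\tfrac18\int_s^1|\phi_u(w)|^2du$$
have conditional mean one given $\mathcal F_s$. By the Donsker–Varadhan formula, each expression evaluated at $w=W$ has mean at most $I$. Add the two inequalities and use $d\bar G_u-dG_u=(\xi-m_u)\,du$. The result is $\mathcal E/2-\mathcal E/4\le2I$.

The same bound holds for $\xi'$, because $(\xi',Y)$ has the law of $(\xi,Y)$. ∎

*Proof of Theorem 2.3.* For the lower bound, apply Theorem 5.1 to $\xi-\mathbb E\xi$ and $K-\mathbb E\xi$.

For the upper bound, change variables so that $\Gamma=\mathrm{Id}$. By the minimax theorem, it suffices to bound, for each finitely supported prior, the average risk of some estimator with values in the compact convex set $TK$. Let $\xi$ have such a prior. The posterior given $\mathcal F_1$ depends only on $Y_1$, and the posterior mean has average risk at most $\mathbb E|T(\xi-\xi')|_\infty$.

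Put $L=\lceil\log_2(2D)\rceil$ and $\sigma^2=16(L+1)$. We construct deterministic times $s_k\le k/(L+1)$, finite-valued variables $W_k$, and $(W_k,\mathcal F_{s_k})$-measurable vectors $\zeta_k\in\mathrm{conv}\{\pm t_j\}$. Write
$$I_k=I\big(W_k;(\Xi,Y)\mid\mathcal F_{s_k}\big),\qquad S_k=\mathbb E\,\zeta_k^\top(\xi-\xi').$$

*Step 1. Initialization.* There are at most $e^{2D}$ vectors in $\mathrm{conv}\{\pm t_j\}$ whose largest inner product with any $x$ is at least $|Tx|_\infty/2$. Indeed, take either the $\pm t_j$ or a $1/2$-net of size at most $5^d$. Let $s_0=0$, and let $W_0=\zeta_0$ be a maximizer for $x=\xi-\xi'$. Then $I_0\le2D$, and the average risk is at most $2S_0$.

*Step 2. Iteration.* By Lemma 5.4 there is $s_{k+1}\in[s_k,s_k+1/(L+1)]$ such that, with $\mathcal F=\mathcal F_{s_{k+1}}$ and $V=(\bar\xi,\bar\xi')=\mathbb E[\Xi\mid W_k,\mathcal F]$,
$$\mathbb E\big|V-\mathbb E[V\mid\mathcal F]\big|^2\le\sigma^2I_k.\tag{5.4}$$
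Apply Lemma 5.3 conditionally on $\mathcal F$, using a measurable choice of maximizer and fresh randomness. This produces $W_{k+1}$. By data processing,
$$I_{k+1}\le I(W_k;W_{k+1}\mid\mathcal F)\le I_k/2 .$$
Set $\zeta_{k+1}=\mathbb E[\zeta_k\mid W_{k+1},\mathcal F]$. Then
$$S_k-S_{k+1}=\mathbb E\,\zeta_k^\top\big\{\bar\xi-\bar\xi'-\mathbb E[\bar\xi-\bar\xi'\mid W_{k+1},\mathcal F]\big\}\le2\sigma\Omega .$$
For the last inequality, condition on $(W_{k+1},\mathcal F)$ and shrink each of $\bar\xi,\bar\xi'$ toward its mean by the factor $1/\sigma$. The shrunken vectors are $\mathrm{Id}$-subgaussian and lie in $K$.

*Step 3. Termination.* We have $I_L\le1$. Apply (5.4) once more. Since $\bar\xi$ and $\bar\xi'$ have the same mean given $\mathcal F$, we get $\mathbb E|\bar\xi-\bar\xi'|\le\sqrt2\sigma$.

For $x,x'\in K$, the uniform law on the two points $(x+x')/2\pm(x-x')/\max\{2,|x-x'|\}$ is $\mathrm{Id}$-subgaussian and supported in $K$. Thus $|T(x-x')|_\infty\le(2+|x-x'|)\Omega$, and $S_L\le(2+\sqrt2\sigma)\Omega$. Summing the increments gives $S_0\le C\lambda^{3/2}\Omega$. ∎

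### 5.3. Proof of results in Section 3

Let $Z\sim N(0,\Gamma_F)$, $Z_n=\sqrt n(U-\theta_F)$ and $\hat\Gamma=n^{-1}\sum_i\hat\psi_i\hat\psi_i^\top$. Condition (A.3) implies $\ell\le n$. The next lemma collects standard estimates, proved by the methods of [5, 8, 6].

**Lemma 5.5.** *Assume (A.1) and $\ell\le n$. Then $\mathbb E|\hat\Gamma-\Gamma_F|_\infty\le CB^2\sqrt{\ell/n}$. Moreover, let $K$ be compact, let $\max_j|a_j|_1\le\Lambda$, let $f$ be $1$-Lipschitz, and let $Z'\sim N(0,\Gamma')$. Then*
$$|\mathbb Ef(M_A(Z_n))-\mathbb Ef(M_A(Z))|\le C\Lambda B\ell^{7/6}n^{-1/6},$$
$$|\mathbb Ef(M_A(Z'))-\mathbb Ef(M_A(Z))|\le C\Lambda\big(\ell\,|\Gamma'-\Gamma_F|_\infty\big)^{1/2}.$$

*Proof.* Martingale differences $V_i$ in $\mathbb R^k$ satisfy
$$\mathbb E\Big|\sum_iV_i\Big|_\infty^2\le C\log(3k)\sum_i\mathbb E|V_i|_\infty^2,\tag{5.5}$$
by the $2$-smoothness of $\ell^q$ with $q=2\vee\log k$ [23].

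Apply (5.5) twice to the canonical part of Hoeffding's decomposition. This shows that $Z_n-n^{-1/2}\sum_i\psi(X_i)$ has mean squared sup-norm at most $CB^2\ell^2/n$. Applying (5.5) also conditionally on $X_i'$ gives $\mathbb E|\hat\psi_i-\psi(X_i')|_\infty^2\le CB^2\ell/n$. The bound for $\hat\Gamma$ follows from Cauchy–Schwarz and from (5.5) for the matrices $\psi(X_i')\psi(X_i')^\top-\Gamma_F$.

The function $M_A$ is a maximum of $2N$ affine forms. Replace the maximum by $\beta^{-1}\log\sum\exp(\beta\,\cdot)$, and convolve $f$ with $N(0,\beta^{-2})$. This changes $f\circ M_A$ by at most $C\ell/\beta$. For $k=2,3$, the absolute values of the $k$th partial derivatives of the smoothed function sum to at most $C\beta^{k-1}\Lambda^k$.

Lindeberg replacement then costs $C\beta^2\Lambda^3B^3\ell^{3/2}/\sqrt n$, and Gaussian interpolation costs $C\beta\Lambda^2|\Gamma'-\Gamma_F|_\infty$. Optimize $\beta$ in each case. The canonical part adds only $C\Lambda B\ell/\sqrt n$. ∎

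*Proof of Theorem 3.1(i).* Let $\Gamma'$ have largest diagonal entry $\sigma'^2$. By (A.2), $b_K(v)\ge\delta|v|_1$. Taking $A=T$ shows that $\omega(K,\Gamma')\le\sigma'\sqrt{2\ell}$. Hence (2.1) has a minimizer, and every minimizer satisfies
$$\max_j|a_j|_1\le\Lambda(\Gamma'):=1+\sigma'\sqrt{2\ell}/\delta .$$
Lemma 5.5 now gives
$$|\omega(K,\Gamma')-\omega_F|\le C\{\Lambda(\Gamma')+\Lambda(\Gamma_F)\}\big(\ell\,|\Gamma'-\Gamma_F|_\infty\big)^{1/2}.\tag{5.6}$$
The diagonal of $\Gamma_F$ is at most $4B^2$, so $\Lambda(\Gamma_F)^2+\mathbb E\Lambda(\hat\Gamma)^2\le CB^2\ell/\delta^2$. By Cauchy–Schwarz, $\mathbb E\,\omega(K,\hat\Gamma)\le\omega_F+C\Delta_n$.

Condition on the training sample. By Lemma 5.5, the laws of $M_{\hat A}(Z_n)$ and $M_{\hat A}(Z^*)$ differ on $1$-Lipschitz functions by at most a random amount $\hat\epsilon$, with $\mathbb E\hat\epsilon\le C\Delta_n$. Since $\sqrt n|\hat\eta-T\theta_F|_\infty\le M_{\hat A}(Z_n)$, the risk bound follows.

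For coverage, use the function $y\mapsto\min\{1,(y-\hat q)_+/\delta\}$. Markov's inequality gives $\hat q\le\omega(K,\hat\Gamma)/\alpha$. This part has used (A.3) only through $\ell\le n$. ∎

*Proof of Theorem 3.1(ii).* Every $F'\in\mathcal N(F)$ satisfies (A.1) with $\sqrt2B$ in place of $B$. We have
$$\Gamma_F=4\{\mathbb E\,h(X_1,X_2)h(X_1,X_3)^\top-\theta_F\theta_F^\top\},$$
so Cauchy–Schwarz gives $|\Gamma_{F'}-\Gamma_F|_\infty\le CB^2n^{-1/3}$. The upper bound follows from part (i) and (5.6). We prove the lower bound in two steps.

*Step 1. A prior with bounded coefficients.* Put $\beta=\ell/(10\Delta_n)$. Over vectors $a_j$ indexed by all signed $j$, minimize
$$\mathbb E\,\beta^{-1}\log\sum_j\exp\big(\beta\{a_j^\top Z+b_K(t_j-a_j)\}\big).$$
This objective is at least $\delta\max_j|t_j-a_j|_1$. At $a_j=t_j$ it is at most $2B\sqrt{2\ell}+10\Delta_n$. So a minimizer exists, and by (A.3) it satisfies $|a_j|_1\le5B\sqrt\ell/\delta$.

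Let $p_j(Z)$ be the normalized summands at the minimizer. Draw $J$ from $p(Z)$, and put $\xi_j=\mathbb E[Z\mid J=j]$. The first-order condition for $a_j$ says that $\xi_j$ is a subgradient of $b_K$ at $t_j-a_j$. That is,
$$\xi_j\in K,\qquad(t_j-a_j)^\top\xi_j=b_K(t_j-a_j).$$
Since the entropy of $p(Z)$ is at most $\ell$, we obtain, with $\Phi$ as in Lemma 5.2,
$$\mathbb E|T\xi_J|_\infty\ge\mathbb E\{a_J^\top Z+b_K(t_J-a_J)\}\ge\Phi(a)-\ell/\beta\ge\omega_F-10\Delta_n.\tag{5.7}$$
Gaussian integration by parts gives
$$\mathbb E[p_j(Z)Z]=\beta\,\Gamma_F\,\mathbb E\Big[p_j(Z)\Big(a_j-\sum_kp_k(Z)a_k\Big)\Big].$$
As $10\beta B\sqrt\ell/\delta\le n^{1/6}/B$, the centered $\Gamma_F$-subgaussian vector $\xi_J$ takes values in
$$K'=K\cap\{\Gamma_Fv:|v|_1\le n^{1/6}/B\}.$$

*Step 2. A submodel indexed by $K'$.* Let $\bar\psi=\psi\,\mathbf 1\{|\psi|_\infty\le Bn^{1/6}\}$. For $x=\Gamma_Fv\in K'$, with $v$ as above, define
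$$u_x=\tfrac14v^\top(\bar\psi-\mathbb E\bar\psi),\qquad dF_x=(1+u_x/\sqrt n)\,dF.$$
Since $\psi$ lies in the range of $\Gamma_F$ almost surely, $u_x$ depends only on $x$, and does so linearly. We have
$$|u_x|\le n^{1/3}/2,\qquad\mathbb Eu_x^2\le|x|_{\Gamma_F}^2/16\le n^{1/3}.$$
Thus $F_x$ is a probability law satisfying the density and $\chi^2$ constraints in $\mathcal N(F)$. Also
$$\mathrm{KL}(F_x^{\otimes2n}\|F^{\otimes2n})\le2\,\mathbb Eu_x^2\le|x|_{\Gamma_F}^2 .$$
Expanding the product density yields
$$\sqrt n(\theta_{F_x}-\theta_F)=\mathbb E[\psi u_x]+n^{-1/2}\,\mathbb E[h(X_1,X_2)u_x(X_1)u_x(X_2)]=x/4+w_x,$$
where $|w_x|_\infty\le CBn^{-1/6}$. Here the truncation error is bounded by the fourth moment, and the quadratic term by Cauchy–Schwarz. By (A.2) and (A.3), $w_x\in K/4$. Hence $F_x\in\mathcal N(F)$.

Apply Theorem 5.1 on $K'$ to the estimator $4\sqrt n(\tilde\eta-T\theta_F)$. Together with (5.7), this gives
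$$\omega_F-10\Delta_n\le4\lambda R_n(F)+C\lambda Bn^{-1/6}.$$
The last term is at most $C\Delta_n$, because $\lambda\le C\ell$ and $\delta\le B$. ∎

### 5.4. Proof of results in Section 4

*Proof of Corollary 4.1.* (i) If $|z|\le\tau$, soft-thresholding $y+z$ at $\tau$ estimates $y$ with error at most $\min\{|y|,2\tau\}$. Soft-thresholding is also $1$-Lipschitz. With $\kappa=(|Z_n|_\infty-\tau)_+$, it follows that
$$\sqrt n(\tilde\theta-\theta_F)\in2K+[-\kappa,\kappa]^d\subset(2+\kappa/\delta)K .$$
Since $\hat\theta-\theta_F=\hat A(U-\theta_F)+(\mathrm{Id}-\hat A)(\tilde\theta-\theta_F)$,
$$\sqrt n|\hat\theta-\theta_F|_\infty\le2M_{\hat A}(Z_n)+(\kappa/\delta)\,\omega(K,\hat\Gamma).$$
The variables $\kappa$ and $\hat\Gamma$ are independent. The Gaussian tail bound and Lemma 5.5 give $\mathbb E\kappa\le2B/n+C\Delta_n\le\delta$. The bounds in the proof of Theorem 3.1(i) finish the argument.

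(ii) Subadditivity gives $\theta_F+K/(2\sqrt n)\subset\Theta(s,\delta)$. Apply Theorem 3.1(ii) with center $\theta_F$, class $K/2$ and tolerance $\delta/2$, decreasing $c_0$ if necessary. Then use $\omega(K/2,\Gamma_F)\ge\omega_F/2$. ∎

*Proof of Corollary 4.2.* By the choice of $\hat x_A$,
$$\|\hat x_A-x\|\le2|T(\hat x_A-x)|_\infty\le4|AY-Tx|_\infty\le4M_A(Z).$$
The minimax risk in $\|\cdot\|$ is at least $R$. Apply Theorem 2.1 with $D\le d$. ∎
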